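# Short Proofs for the Planar Piecewise Quadratic 1-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto, Rodríguez-Chía and Tamir showed how to minimize the maximum of $n$ convex piecewise quadratic functions in the plane, each with a bounded number of pieces, over a rectangle (the continuous case) and over $m$ given points (the discrete case). Their discrete algorithm simulates a parallel algorithm for envelopes of arcs. We replace the parallel algorithm by binary searches among the $m$ points. This gives a short proof and a slightly better deterministic bound, $O((m+n)\log^3 n)$. In the continuous case we prove the deterministic $O(n)$ bound directly, using a recursion due to Clarkson and Chan. Both proofs apply to all costs with closed convex level sets and constant algebraic complexity, and therefore also to the extended parametric model of those authors.

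**Keywords** Center location · Quasiconvex programming · Envelopes · Weighted medians

## 1 Introduction

Linear time algorithms for planar minimax location go back to the work of Megiddo [13] on the smallest enclosing circle. Puerto, Rodríguez-Chía and Tamir [15] brought many later variants into one model, whose $n$ cost functions are convex and consist of a bounded number of quadratic pieces. They also studied an extended parametric model, in which only the level sets of the costs need to be piecewise quadratic. The server is placed either in a rectangle or at one of $m$ candidate points.

Their most general planar result, Theorem 4.2 of [15], solves both versions of the extended model. It contains their Theorem 4.1, on the discrete basic model. Their Theorem 3.1 sharpens the continuous bound for the basic model. We prove all three statements. Table 1 lists the bounds, where $\lambda_5(n)\ge n$ is the Davenport–Schinzel function (see the Appendix).

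**Table 1** Planar bounds for costs of constant complexity (deterministic unless marked)

| Problem | Bound in [15] | This paper |
|---|---|---|
| Continuous, basic | $O(n)$ | $O(n)$, Theorem 3.1 |
| Continuous, extended | $O(\lambda_5(n)\log^3 n)$; $O(n)$ randomized | $O(n)$, Theorem 3.1 |
| Discrete, basic or extended | $O((m+\lambda_5(n))\log^3 n)$ | $O((m+n)\log^3 n)$, Theorem 4.1 |

The main simplification concerns the discrete case, for which the only earlier proof we know is that of [15]. It cuts the boundaries of the level sets into conic arcs and computes their envelopes by the refined serial method of Hershberger [12]. It then applies the parametric search of Megiddo [14] to the $O(\log n)$-time parallel envelope algorithm of Goodrich [10]. The parallel algorithm carries most of the difficulty, since it must put in order breakpoints that move with the unknown optimal value.

Our observation is that this order is not needed. Only the position of a breakpoint among the abscissae of the candidates matters. That position is an integer found by binary search, and lists of integers can be merged without knowing the optimal value. We schedule the searches with the weighting device of Cole [8], whose short proof is included. (Remark 4.3 of [15] notes that Cole's device suits the final location of the candidates, but finds no way to apply it to the envelopes.) The proof uses no parallel algorithm, no decomposition into arcs and no general position assumption.

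For the continuous case we claim less. The proof in [15] combines the LP-type formulation of Amenta [1] with the derandomization, by Chazelle and Matoušek [6], of Clarkson's algorithm [7]. Chan [5] later found a much simpler derandomization for linear programming, which computes $\varepsilon$-nets [11] only in groups of constant size. We use his recursion, and we have not found a simpler one. We add a complete verification for the present model, which avoids the LP-type axioms, VC-dimension and bounds on arrangements of algebraic surfaces.

Section 2 describes the model. Sections 3 and 4 treat the continuous and discrete problems and are independent of each other. Section 5 contains an extension and an application, and Sect. 6 some closing remarks. The four classical facts that we use without proof are stated in the Appendix.

## 2 The Model

Let $R_0\subset\mathbb R^2$ be a compact rectangle. We call $f:R_0\to[-\infty,+\infty]$ *admissible* if it has the following two properties.

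1. For each real $z$, the set $\{x\in R_0: f(x)\le z\}$ is closed and convex.
2. The relation "$x\in R_0$ and $f(x)\le z$" is given by a Boolean combination of sign conditions on at most $c$ polynomials in $(x_1,x_2,z)$, of degree at most $\delta$. Here $c$ and $\delta$ are constants.

Given admissible $f_1,\dots,f_n$, let $U=\max_i f_i$. The *continuous problem* is to minimize $U$ over $R_0$. The minimum is attained, because the level sets are compact and nested. This is a quasiconvex program in the sense of [2, 9]. The *discrete problem* is to minimize $U$ over a given set $V=\{v_1,\dots,v_m\}\subset R_0$. (If no rectangle is specified, take any rectangle containing $V$.)

### 2.1 The Piecewise Quadratic Models

In the basic model of [15], $f_i$ is continuous and convex, and it is quadratic on each cell cut out by a bounded number of lines. Such a function is admissible.

The extended model asks for the least $z$ for which some permitted $x$ satisfies $H_i(x:z)\le0$ for all $i$. Each $H_i$ is continuous and piecewise polynomial of bounded degree, with pieces cut out by a bounded number of planes. It is convex in $x$, and the sets $\{x:H_i(x:z)\le0\}$ grow with $z$. Put
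$$f_i(x)=\inf\{z: H_i(x:z)\le 0\}.$$
By continuity and monotonicity, $f_i(x)\le z$ holds exactly when $H_i(x:z)\le0$. Hence $f_i$ is admissible, and the problem is to minimize $U$. The optimal values $+\infty$ and $-\infty$ correspond to infeasible and unbounded instances.

### 2.2 Operations of Constant Size

Consider a fixed first-order formula over the reals whose parameters are $O(1)$ input numbers. By quantifier elimination (Theorem A.1), its truth is decided by the signs of $O(1)$ fixed integer polynomials in those numbers. If the formula has one more free variable, the line splits into $O(1)$ intervals, possibly single points, on each of which its truth value is constant. We call their endpoints the *critical values* of the formula.

A critical value is itself defined by a fixed formula, and we store it in that form. Values of the costs, finite or not, can also be compared by formulas. For instance, $f(x)\le f'(x')$ means that $f'(x')\le z$ implies $f(x)\le z$ for all real $z$.

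Every point and level computed below is defined by a formula of bounded length in $O(1)$ input numbers. Each elementary step therefore takes $O(1)$ arithmetic operations and comparisons, and the output is exact. For rational data these operations are rational and of bounded degree in the input, so the algorithms are strongly polynomial.

## 3 Solving the Continuous Problem

For a nonempty set $I$ of indices, let $\operatorname{opt}(I)$ be the lexicographically least pair $(\max_{i\in I}f_i(x),\,x)$ with $x\in R_0$. A pair $(z,x)$ with $x\in R_0$ *violates* $i$ if $f_i(x)>z$.

We first apply Helly's theorem, in the manner of [1, 2]. Let $\operatorname{opt}(I)=(z^*,x^*)$, and consider the two families
$$\{x\in R_0:f_i(x)<z^*\},\qquad \{x\in R_0: f_i(x)\le z^*,\ x<_{\rm lex}x^*\},\qquad i\in I.$$
All these sets are convex, and by optimality neither family has a common point. By Theorem A.2, each family contains at most three sets with no common point. Let $B$ consist of their indices.

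Suppose that a pair $(z,x)$ smaller than $(z^*,x^*)$ violates no member of $B$. If $z<z^*$, then $x$ lies in all the chosen sets of the first family. If $z=z^*$, it lies in all those of the second. Both are impossible, which proves the following.

**Lemma 3.1** *Every nonempty $I$ has a subset $B$, $|B|\le6$, such that each pair smaller than $\operatorname{opt}(I)$ violates a member of $B$.*

Next, take a group $G$ of $64g$ indices, and call the set of members of $G$ violated by a pair $(z,x)$ a *pattern*. Infinite values of $z$ give no patterns beyond those given by real $z$, except possibly the empty one. For real $z$, the pattern is determined by the signs of at most $M=64gc$ polynomials. These are affine functions of the $D$ nonconstant monomials of degree at most $\delta$ in $(x_1,x_2,z)$.

Now $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign vectors. Indeed, the last function splits a sign class of the others into at most three parts. It splits none if it is constant, and otherwise only those that meet its zero hyperplane. Induction therefore gives the bound
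$$(2M-1)^D+2(2M-1)^{D-1}\le(2M+1)^D.$$

Draw $g$ members of $G$ independently and uniformly. The probability that they miss some pattern of size greater than $g$ is at most
$$(128gc+1)^D(63/64)^g.$$
Fix a constant $g$ for which this is less than 1. A successful sample then exists, and by Sect. 2.2 we can find one in constant time by trying all samples.

**Lemma 3.2** *For each group $G$ of $64g$ indices, one can find in constant time a nonempty $S\subset G$, $|S|\le g$, such that a pair violating no member of $S$ violates at most $g$ members of $G$.*

We now compute $\operatorname{opt}(I)$, where $|I|=n$, by the recursion of Clarkson and Chan. If $n<64^2g$, we solve the problem directly. Otherwise we proceed as follows.

1. Split $I$ into groups of size $64g$ and a remainder of smaller size. Let $W$ consist of the remainder and the sets $S$ of all the groups.
2. Compute $\operatorname{opt}(W)$ recursively. If it violates no member of $I$, return it. Otherwise add all the violated members to $W$ and repeat this step.

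Since $W\subseteq I$, we have $\operatorname{opt}(W)\le\operatorname{opt}(I)$, with equality exactly when $\operatorname{opt}(W)$ violates no member of $I$. Hence the answer is correct. By Lemma 3.1, each unsuccessful execution of Step 2 adds a new member of $B$ to $W$. There are thus at most six additions and seven recursive calls.

Initially $|W|\le 2n/64$. By Lemma 3.2, each addition brings at most $g$ indices per group, and so at most $n/64$ in all. Hence $|W|\le n/8$ throughout. Every returned pair was computed in a base case, so a violation test takes constant time. The running time therefore satisfies
$$T(n)\le 7\,T(n/8)+O(n),$$
and we have proved the continuous result.

**Theorem 3.1** *The continuous planar problem with $n$ admissible costs is solvable by a deterministic, strongly polynomial algorithm in $O(n)$ time.*

## 4 Solving the Discrete Problem

For bounded $n$ the problem is trivial, so let $n\ge4$. Until the end of the section we also assume that $m\le n$. Write $v_j=(t_j,y_j)$, and sort the candidates so that $t_1\le\dots\le t_m$. Put
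$$z^*=\min_jU(v_j),\qquad N=n\log^*n .$$

For real $t$ and $z$, the set $\{y:(t,y)\in R_0,\ f_i(t,y)\le z\}$ is a compact interval $[l_i,u_i]$. If it is empty, put $l_i=+\infty$ and $u_i=-\infty$. The *upper order* at $(t,z)$ lists the indices by increasing $u_i$, and the *lower order* lists them by decreasing $l_i$. Ties are broken by index. The first member of a set $G$ in one of these orders is its upper or lower *leader*.

Let $v=(t,y)\in R_0$, and let $i$ and $k$ be the upper and lower leaders of $\{1,\dots,n\}$ at $(t,z)$. Then
$$U(v)\le z\iff \max\{f_i(v),f_k(v)\}\le z, \tag{1}$$
because the right side gives $l_h\le l_k\le y\le u_i\le u_h$ for every $h$. It therefore suffices to find two leaders for each candidate. We describe the computation for the upper order; the lower order is treated identically.

The statement "$i$ precedes $k$ at $(t,z)$" is a first-order formula of bounded length. By Sect. 2.2 there is a constant $s$ with the following property.

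> (P) For all $i$, $k$ and $z$, the $t$-axis splits into at most $s+1$ intervals, on each of which the order of $i$ and $k$ is constant.

Fix $z$, and list the successive leaders of a set $G$ as $t$ increases. By (P), no two indices form an alternating subsequence of length $s+2$. The list thus has length at most $\lambda_s(|G|)$, and Theorem A.3 gives a second property.

> (Q) For any fixed $z$ and any partition of $\{1,\dots,n\}$ into groups, the lists of leaders of the groups have total length $O(N)$.

### 4.1 Testing a Given Level

For a given $z$ we use the usual divide and conquer method for envelopes [3]. For each group we keep the partition of the $t$-axis into maximal intervals with a constant leader. We start with singletons and merge the groups in pairs.

To merge two groups, overlay their partitions. On each resulting interval only two leaders compete, so by (P) we can subdivide it according to the winner in constant time. Then join adjacent intervals with the same leader.

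By (Q), each of the $\lceil\log n\rceil$ rounds takes $O(N)$ time. Finally, locate each $t_j$ in the last partitions for the two orders, and apply (1). We call this computation a *test* at $z$.

**Lemma 4.1** *In $O(N\log n)$ time, a test at $z$ decides whether $z^*\le z$, and if so finds a candidate $v$ with $U(v)\le z$.*

### 4.2 Comparing Pairs at an Unknown Level

We maintain a nonempty open interval $(\alpha,\beta)$, the *window*, with $\alpha\le z^*\le\beta$. Initially it is the whole line. After a test at a level $z$ in the window, we set $\beta=z$ if $z^*\le z$, and $\alpha=z$ otherwise. The window only shrinks, so a statement that holds at all its levels continues to do so.

A *run* is a set of consecutive candidates. A *task* consists of two indices $i,k$ and a run $J$. To complete it, we must split $J$ into at most $s+1$ runs and give the order of $i$ and $k$ on each. This order must be correct at every abscissa of the run and at every level in the window.

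At a known level the task is easy. Starting at the first candidate $v_p$ of $J$, find by binary search the last $v_q$ in $J$ such that the order of $i$ and $k$ is constant on the real interval $[t_p,t_q]$. Record this order and start again from $v_{q+1}$. Each restart is in a later interval of (P), so there are at most $s+1$ searches. In all, the procedure asks $O(\log n)$ questions of the forms

- is the order of $i$ and $k$ constant on $[t_p,t_q]$?
- does $i$ precede $k$ at $t_p$?

We run the same procedure without knowing the level. As a formula in $z$, each question has $O(1)$ critical values. The task goes through them one at a time. It *passes* a value that lies outside the window, and it *waits* at a value inside. Once all are passed, the answer is the same throughout the window, and the task continues with that answer. At any moment, all the answers obtained are correct at every level of the current window. The count above therefore applies, and a task passes at most $L=O(\log n)$ values.

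To complete $M$ tasks together we use Cole's weights. Advance every task until it finishes or waits. Give weight $2^{-r}$ to a waiting task that has passed $r$ values. Test at a weighted median of the values being waited for (Theorem A.4), and repeat.

Whatever its outcome, the test releases tasks carrying at least half of the total weight, and each of them loses at least half of its weight. So each round multiplies the total weight by at most $3/4$. The total is at most $M$ at the start, and at least $2^{-L}$ while any task is unfinished. Hence there are $O(L+\log M)$ rounds. Each uses one test and $O(M)$ time for the median, and advancing the tasks takes $O(ML)$ time in all.

**Lemma 4.2** *Any $M$ tasks can be completed with $O(\log(Mn))$ tests and $O(M\log(Mn))$ additional time.*

### 4.3 Merging the Groups

A *table* for a group is a partition of the candidates into maximal runs with the same leader, where the leaders are correct at every level in the window. Applying (Q) at any one such level, we see that the tables of disjoint groups have $O(N)$ runs in total.

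The table of a singleton has one run. Starting from the singletons, we merge the groups in stages, up to $b=2+\lfloor\sqrt{\log n}\rfloor$ at a time. A stage has three steps.

1. For each bundle of groups to be merged, overlay their tables. This only requires sorting integers. Over all the bundles we obtain $O(N)$ runs, with at most $b$ competing leaders on each.
2. For each such run and each pair of its competing leaders, form a task. Complete these $O(b^2N)$ tasks together by Lemma 4.2.
3. The results cut each run into $O(b^2)$ smaller runs, on which the order of every competing pair is known. Find the leader of each smaller run by at most $b-1$ lookups. Then join adjacent runs with the same leader.

This produces the tables of the merged groups. Step 1 takes $O(N\log n)$ time and Step 3 takes $O(b^3N)$ time. Step 2 uses $O(\log n)$ tests and $O(b^2N\log n)$ additional time. By Lemma 4.1 and the choice of $b$, a stage thus costs $O(N\log^2n)$.

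There are $\lceil\log_b n\rceil=O(\log n/\log\log n)$ stages. The table of $\{1,\dots,n\}$ is therefore found in time
$$O\!\left(n\log^3n\cdot\frac{\log^*n}{\log\log n}\right)=O(n\log^3n).$$
(The only purpose of taking $b>2$ is to absorb the factor $\log^*n$.) We then repeat the computation for the lower order, continuing with the same window.

Each candidate $v$ now has two leaders $i,k$ that are correct throughout the window. Put $w(v)=\max\{f_i(v),f_k(v)\}$, and let $\bar v$ minimize $w$ over $V$. Since $w\le U$, we have $w(\bar v)\le z^*$. There are three cases.

- If $z^*<\beta$, then every $z\in(z^*,\beta)$ lies in the window, and (1) gives $U(\bar v)\le z$. Hence $\bar v$ is optimal.
- If $z^*=\beta<+\infty$, then the test that set $\beta$ returned an optimal candidate.
- If $z^*=+\infty$, then every candidate is optimal.

We finish by evaluating $U$ at $\bar v$ and at the candidate returned by the last successful test, if there was one. This takes $O(n)$ time.

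Finally, if $m>n$, we split $V$ into $\lceil m/n\rceil$ sets of at most $n$ candidates, solve each problem, and keep the best answer. This proves the discrete result.

**Theorem 4.1** *The discrete planar problem with $n\ge2$ admissible costs and $m$ candidates is solvable deterministically in $O((m+n)\log^3n)$ time.*

By Sect. 2.1 and the inequality $\lambda_5(n)\ge n$, our Theorems 3.1 and 4.1 imply Theorems 3.1, 4.1 and 4.2 of [15].

## 5 An Extension and an Application

Admissibility can be defined in the same way on a compact box in $\mathbb R^d$. Helly's theorem then gives $|B|\le2d+2$ in Lemma 3.1. Replacing 64 by $(2d+4)^2$ throughout Sect. 3, we obtain at most $2d+3$ recursive calls, each on at most $n/(2d+4)$ indices. The running time is again linear.

**Proposition 5.1** *For fixed $d$, the maximum of $n$ admissible costs on a compact box in $\mathbb R^d$ can be minimized deterministically in $O(n)$ time.*

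Our proofs do not require quadratic equations for the level sets. Consider the round-trip cost of [15, Sect. 6.5],
$$f_i(x)=\omega_i\big(\|x-a_i\|+\|a_i-a_i'\|+\|a_i'-x\|\big),\qquad \omega_i>0,$$
with the Euclidean norm. It is continuous and convex, and $f_i(x)\le z$ is a fixed first-order formula. By Theorem A.1 it is admissible, so Theorem 4.1 applies.

**Proposition 5.2** *The discrete planar Euclidean round-trip problem with $n\ge2$ customers and $m$ candidates is solvable deterministically in $O((m+n)\log^3n)$ time.*

## 6 Final Comments

The constants coming from quantifier elimination and from Lemma 3.2 are very large, and we make no claim of practical efficiency.

The discrete argument is planar in an essential way, since (P) and (Q) rely on a single abscissa. It uses $O(\log n)$ tests in each stage. We do not know whether the stages can share their tests in an equally simple manner, which might save almost a logarithmic factor.

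## Appendix

The following classical results are used without proof.

**Theorem A.1** (Tarski [17]) *Every first-order formula over the ordered field of real numbers can be effectively converted into an equivalent Boolean combination of sign conditions on integer polynomials in its free variables.*

**Theorem A.2** (Helly) *If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

Let $\lambda_s(n)$ be the greatest length of a sequence on $n$ symbols with no two equal adjacent terms and no alternating subsequence $i,k,i,k,\dots$ of length $s+2$. Let $\log^*$ denote the iterated logarithm.

**Theorem A.3** (Szemerédi [16]) *For fixed $s$, $\lambda_s(n)=O(n\log^*n)$.*

**Theorem A.4** (Weighted selection, from [4]) *Given $M$ numbers with positive weights, one can find deterministically in $O(M)$ time one of them, $z$, such that the numbers $\le z$ and the numbers $\ge z$ each carry at least half of the total weight.*

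The weighted form follows from ordinary linear time selection: find the median, sum the weights on each side, and continue in the appropriate half.
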